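# FOUR OBSTRUCTIONS TO HEREDITARY LAGRANGIAN DUALITY FOR THE SUPREMUM OF CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the minimization, on a convex set, of the supremum of an arbitrary family of lower semicontinuous proper convex functions, together with its modified Lagrangian dual with finitely supported multipliers. We prove that every problem with a duality gap contains one of four explicit configurations, none of which can be dropped from the list. Their absence is necessary and sufficient for the gap to vanish on every subfamily and every convex, not necessarily closed, subset. No compactness or boundedness is assumed. We also characterize the zero-sum games with losses in $[0,+\infty]$ all of whose subgames have a value in finitely supported mixed strategies.

**Key words:** *Convex infinite programming, duality gap, minimax theorem, Ramsey theory*

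**Mathematics Subject Classification:** *90C25; 90C46, 91A05, 05D10*

## 1 Introduction

Lagrangian duality can fail for the supremum of a family of convex functions, as has long been known in game theory [15] and in semi-infinite programming [4], [12]. Most of the literature looks for hypotheses that prevent the failure. These include local compactness, recession conditions and closedness of a dual set, as in the paper of Goberna, López and Volle [7] and its sequels [2], [3]. Another approach changes the dual problem [10]. Here we ask what a problem with a duality gap must look like.

Let $X$ be a real separated locally convex space, $C\subset X$ a non-empty convex set, not necessarily closed, and $(h_t)_{t\in T}$ a non-empty family of lower semicontinuous (lsc) proper convex functions $h_t:X\to\mathbb R\cup\{+\infty\}$. Put $h:=\sup_{t\in T}h_t$, and let $S_T$ be the set of finitely supported probability vectors on $T$. Following [7], we study the pair

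$$(P)\ \inf_{x\in C}h(x),\qquad\qquad (D)\ \sup_{\xi\in S_T}\inf_{x\in C}L(x,\xi),$$

where $L(x,\xi):=\sum_{t\in T}\xi_th_t(x)$ and $0\times(+\infty)=0$. We have

$$\sup(D)\le\delta\le\inf(P),\qquad\text{where }\ \delta:=\sup_{\emptyset\ne F\subset T\text{ finite}}\ \inf_{C}\ \max_{t\in F}h_t. \tag{1.1}$$

There is a *duality gap* when $\sup(D)<\inf(P)$. A *subproblem* is obtained by replacing $C$ with a non-empty convex subset and $T$ with a non-empty subset.

**Example 1.1.** Each of the following problems has $\sup(D)=0$ and a duality gap. In (c) and (d), $X$ is the space of finitely supported sequences with the $\ell_1$ norm, $C=S_{\mathbb N}$ and $T=\mathbb N$.

(a) [7, Example 1.1] Let $X=C=\mathbb R^2$, $T=\{1,2\}$ and $h_1(u,v)=e^{v}$. Let $h_2(u,v)=u$ if $v\ge0$, and $h_2(u,v)=+\infty$ otherwise. Then $\inf(P)=1$.

(b) Let $X=C=\mathbb R$, $T=\mathbb N$ and $h_t(x)=\max\{0,1-x/t\}$. Then $\inf(P)=1$.

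(c) Let $h_t(p)=2^tp_t$. Then $\inf(P)=1$.

(d) Let $h_t$ be the indicator function of $\{p\in C: p_t\le t\sqrt{\sigma_t(p)}\}$, where $\sigma_t(p):=\sum_{n<t}p_n$. Every $p\in C$ violates the constraint indexed by the first element of its support, so $\inf(P)=+\infty$.

These examples are the models of four configurations, which we call a degenerate pair, a ladder, a diagonal and a cascade. Our main result, Theorem 3.5, says that every problem with a duality gap contains one of the four. Conversely, each of them produces a gap in a subproblem, although not necessarily in $(P)$ itself.

For games with bounded payoffs, the ladder is known to be the only obstruction of this kind. This belongs to the theory of iterated limits of Grothendieck [8], Pták [13], Young [16] and Simons [14]. In win-lose games the ladder is the game of naming the larger number. Hanneke, Livni and Moran [9] studied its role under an additional finiteness assumption. Holzman [11] proved that all subgames of a win-lose game have a value exactly when none is a copy of it. Without boundedness, excluding ladders is not enough, and we know of no earlier complete list of obstructions.

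Section 2 proves the combinatorial result behind the paper, a Ramsey-type theorem on coverings of a convex hull by half-spaces (Theorem 2.4). Section 3 contains the main theorem and shows that all four configurations are needed. Section 4 reduces the list to two types of matrices when the $h_t$ are affine. Section 5 treats games with nonnegative, possibly infinite, losses in terms of pure strategies (Theorems 5.2 and 5.3).

## 2 The Covering Property

This section takes place in a real linear space without topology. A *block sequence* of $(x_n)$ is a sequence $(y_n)$ with $y_n\in\operatorname{conv}\{x_k:k_{n-1}<k\le k_n\}$ for some integers $0=k_0<k_1<\cdots$. Subsequences and block sequences of a block sequence are again block sequences.

A family $\mathcal A$ of real affine functions *covers* $(x_n)$ if at each point of $\operatorname{conv}\{x_n:n\in\mathbb N\}$ some member of $\mathcal A$ is strictly positive. It then covers every block sequence of $(x_n)$.

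**Lemma 2.1.** *Let $D_1,\dots,D_r$ be convex sets whose intersection misses $\operatorname{conv}\{x_n:n\in\mathbb N\}$. Then some $D_i$ misses the convex hull of some block sequence of $(x_n)$.*

*Proof.* We use induction on $r$, the case $r=1$ being trivial. If $D_1$ misses the convex hull of a tail of $(x_n)$, we are done. Otherwise $D_1$ contains a block sequence. The convex hull of this block sequence lies in $D_1$, so it misses $D_2\cap\dots\cap D_r$, and the induction hypothesis applies. $\square$

The next lemma is in the spirit of Pták's lemma [13], but needs no bound on the functions.

**Lemma 2.2.** *If $\mathcal A$ covers $(x_n)$, there is a block sequence $(y_n)$ with one of the following properties:*

*(a) for each $N$, some $a\in\mathcal A$ is positive at $y_1,\dots,y_N$;*

*(b) some $\mathcal B\subset\mathcal A$ covers $(y_n)$, and each $a\in\mathcal B$ is positive at $y_n$ for at most one $n$.*

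*Proof.* Call $(\mathcal B,\mathbf z)$ a *covering pair* if $\mathcal B\subset\mathcal A$ covers the block sequence $\mathbf z$ of $(x_n)$. Write $\mathcal B[y]:=\{a\in\mathcal B:a(y)>0\}$. Call the pair *reducible* if, for some $y$ in the convex hull of $\mathbf z$, the family $\mathcal B[y]$ covers a block sequence of $\mathbf z$.

Suppose that all covering pairs are reducible. Starting from $(\mathcal B_0,\mathbf z^0)=(\mathcal A,(x_n))$, we obtain points $y_k$ in the convex hull of $\mathbf z^{k-1}$ and covering pairs $(\mathcal B_k,\mathbf z^k)$ with $\mathcal B_k=\mathcal B_{k-1}[y_k]$. By deleting finitely many terms of $\mathbf z^k$ at each step, we make $(y_k)$ a block sequence of $(x_n)$. Each member of the non-empty family $\mathcal B_N$ is positive at $y_1,\dots,y_N$, so (a) holds.

Suppose now that a covering pair $(\mathcal B,\mathbf z)$ is not reducible, and put $y_1:=z_1$. Given $y_1,\dots,y_k$ in the convex hull of $\mathbf z$, let $D_i$ be the convex set on which all members of $\mathcal B[y_i]$ are nonpositive. No $D_i$ misses the convex hull of a block sequence of $\mathbf z$. By Lemma 2.1, $D_1\cap\dots\cap D_k$ meets the convex hull of every tail of $\mathbf z$. Choose $y_{k+1}$ in this intersection, using a tail that starts after all the terms used so far. The resulting block sequence satisfies (b). $\square$

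The following selection argument is familiar from the theory of Leontief systems (see [1]).

**Lemma 2.3.** *Assume (b) of Lemma 2.2, and let $k\in\mathbb N$. There are positive multiples $a_1,\dots,a_k$ of members of $\mathcal B$, and numbers $q_1,\dots,q_k>0$, such that*

$$a_m(y_m)=1\quad\text{and}\quad\sum_{n\le k}q_na_m(y_n)=1,\qquad m\le k.$$

*Proof.* By compactness of the simplex, there are a finite $\mathcal F\subset\mathcal B$ and $c>0$ such that

$$\max_{a\in\mathcal F}\sum_{n\le k}q_na(y_n)\ge c\sum_{n\le k}q_n,\qquad q\in\mathbb R^k_+.$$

Discard the members of $\mathcal F$ that are positive at none of $y_1,\dots,y_k$. Rescale each remaining member so that its only positive value at these points is $1$. The polyhedron

$$\Big\{q\in\mathbb R_+^k:\ \sum_{n\le k}q_na(y_n)\le1\ \text{ for all }a\in\mathcal F\Big\}$$

is non-empty and bounded. Let $q$ maximize $\sum_nq_n$ on it.

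For each $m$, the constraint of some $a_m\in\mathcal F$ with $a_m(y_m)=1$ is active at $q$. Otherwise we could increase $q_m$, whose coefficient in all other constraints is nonpositive. Activity also gives $q_m\ge1$. $\square$

We can now prove the covering theorem. Its form recalls the canonical Ramsey theorem of Erdős and Rado [6].

**Theorem 2.4.** *If $\mathcal A$ covers $(x_n)$, there is a block sequence $(y_n)$ with one of the following properties.*

*(i) For each $N$, some $a\in\mathcal A$ is positive at $y_1,\dots,y_N$.*

*(ii) There are numbers $q_n>0$ such that, whenever $m\le N$, some $a\in\mathcal A$ satisfies*

$$a(y_n)\le0\ \text{ for all }n\ne m,\qquad \sum_{n\le N}q_na(y_n)>0.$$

*(iii) Whenever $m\le N$ and $\varepsilon>0$, some $a\in\mathcal A$ satisfies*

$$a(y_n)\le0\ \text{ for all }n\ne m,\qquad \varepsilon a(y_m)+\sum_{m<n\le N}a(y_n)>0.$$

*Proof.* We may assume that (b) of Lemma 2.2 holds. Let $a^k_m$ and $q^k_n$ be given by Lemma 2.3. Positive multiples do not affect the conclusions, so we may work with the $a_m^k$. Put $g^k_{nm}:=-a^k_m(y_n)\ge0$ for $n\ne m$. For each $m$ and each finite set $J\not\ni m$,

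$$\sum_{n\in J}q^k_ng^k_{nm}<q^k_m\qquad\text{for all large }k. \tag{2.1}$$

Restrict $k$ to a subsequence along which every $g^k_{nm}$ and every ratio $q^k_n/q^k_m$ converges in $[0,+\infty]$. Write $g_{nm}:=\lim_kg^k_{nm}$. Property (2.1) survives passing to a subsequence of $(y_n)$. By Ramsey's theorem we may therefore assume that one of three cases occurs.

*Case 1: $g_{nm}=0$ whenever $n>m$.* Then $\varepsilon a^k_m(y_m)+\sum_{m<n\le N}a^k_m(y_n)\to\varepsilon$ as $k\to\infty$, and (iii) holds.

*Case 2: $g_{nm}=0$ whenever $n<m$.* We choose $q_m>0$ and $a_m$ inductively. First take $q_m$ so small that

$$q_m|a_j(y_m)|<2^{-m}q_j\qquad\text{for all }j<m.$$

Then take $a_m:=a^k_m$, with $k$ so large that

$$q_n|a_m(y_n)|<2^{-n}q_m\qquad\text{for all }n<m.$$

We get $\sum_{n\ne m}q_n|a_m(y_n)|<q_m$ for each $m$, and (ii) holds.

*Case 3: $g_{nm}>0$ whenever $n\ne m$.* By (2.1), $\lim_kq^k_m/q^k_n\ge g_{nm}>0$ for all $n\neq m$. Hence $q_n:=\lim_kq^k_n/q^k_1$ is finite and positive. Passing to the limit in (2.1) gives $\sum_{n\ne m}q_ng_{nm}\le q_m$. All terms of this series are positive, so each finite partial sum is strictly less than $q_m$. Consequently $\sum_{n\le N}q_na^k_m(y_n)>0$ for large $k$, and (ii) holds. $\square$

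## 3 The Four Obstructions

Given $T'\subset T$, a *cut* of $T'$ is a continuous affine function $a$ such that $a\le h_t$ for some $t\in T'$. Each $h_t$ is the supremum of its continuous affine minorants (see [17]). We shall often consider sequences $(x_n)\subset C$ such that

$$\text{for each }t\in T',\qquad h_t(x_n)\le\alpha\ \text{ for all large }n. \tag{3.1}$$

By convexity, block sequences inherit this property.

**Definition 3.1.** Let $\alpha<\beta$ be real numbers, called *levels*. All points below belong to $C$, and all indices belong to $T$.

A *degenerate pair* consists of two indices $s,t$ and points $x_0,x_1,\dots$ such that

$$h_s(x_0)\le\alpha,\qquad\sup_nh_s(x_n)<+\infty,\qquad h_t(x_n)\to-\infty,$$

and $\max\{h_s,h_t\}>\beta$ on $\operatorname{conv}\{x_n:n\ge0\}$.

A *ladder* consists of sequences $(x_n)$ and $(t_m)$ such that, for each $m$,

$$h_{t_m}>\beta\ \text{ on }\operatorname{conv}\{x_1,\dots,x_m\},\qquad h_{t_m}(x_n)\le\alpha\ \text{ for }n>m.$$

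A *diagonal* consists of $T'$ and $(x_n)$ satisfying (3.1), and weights $q_n>0$, such that whenever $m\le N$ some cut $a$ of $T'$ satisfies

$$a(x_n)\le\beta\ \text{ for all }n\ne m,\qquad\sum_{n\le N}q_n\big(a(x_n)-\beta\big)>0. \tag{3.2}$$

A *cascade* consists of $T'$ and $(x_n)$ satisfying (3.1), such that whenever $m\le N$ and $\varepsilon>0$ some cut $a$ of $T'$ satisfies

$$a(x_n)\le\beta\ \text{ for all }n\ne m,\qquad\varepsilon\big(a(x_m)-\beta\big)+\sum_{m<n\le N}\big(a(x_n)-\beta\big)>0. \tag{3.3}$$

Ladders will be produced by the following *thinning*. Suppose that (3.1) holds, and that for each $N$ some $h_t$ with $t\in T'$ exceeds $\beta$ on $\operatorname{conv}\{x_1,\dots,x_N\}$. Put $n_1=1$, and let $t_m$ be such an index for $N=n_m$. Choose $n_{m+1}>n_m$ so that $h_{t_m}(x_n)\le\alpha$ for all $n\ge n_{m+1}$. Then $(x_{n_m})$ and $(t_m)$ form a ladder.

**Lemma 3.2.** *Each of the four configurations determines a subproblem with dual value at most $\alpha$ and primal value at least $\beta$.*

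*Proof.* We use the convex hull of the points of the configuration and the indices that occur in it.

For a degenerate pair, $L(x_n,\xi)\to-\infty$ if $\xi_t>0$, and $L(x_0,\xi)\le\alpha$ if $\xi_t=0$. In the other three cases, $L(x_n,\xi)\le\alpha$ for large $n$. This proves the dual bound.

The primal bound is immediate for a degenerate pair and for a ladder. Let $x=\sum_{n\le N}p_nx_n$ be a convex combination. For a diagonal, choose $m$ maximizing $p_m/q_m$. The cut in (3.2) satisfies

$$a(x)-\beta\ge\frac{p_m}{q_m}\sum_{n\le N}q_n\big(a(x_n)-\beta\big)>0.$$

For a cascade, let $m$ be the first index with $p_m>0$, and take $\varepsilon=p_m$ in (3.3). Again $a(x)>\beta$. $\square$

Thus a convex combination is cut off through its heaviest term in a diagonal, and through its first term in a cascade. We now examine the two inequalities in (1.1).

**Proposition 3.3.** *If $\sup(D)<\delta$, there is a degenerate pair with some levels $\sup(D)<\alpha<\beta<\delta$. This holds for arbitrary convex functions $h_t:X\to\mathbb R\cup\{+\infty\}$.*

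*Proof.* Put $v(F):=\inf_C\max_{t\in F}h_t$. Let $F$ be a minimal finite set with $v(F)>\sup(D)$. It has at least two elements. Fix real numbers $\sup(D)<\alpha<\beta<v(F)$, and consider the open convex set

$$U:=\{u\in\mathbb R^F:\ \text{some }x\in C\text{ has }h_t(x)<u_t\text{ for all }t\in F\}.$$

It is non-empty, since otherwise a multiplier with support $F$ would give $\sup(D)=+\infty$. The convex cone $B:=\{\lambda:\inf_U\langle\lambda,\cdot\rangle>-\infty\}$ lies in $\mathbb R^F_+$. Since $(\beta,\dots,\beta)\notin U$, separation gives $\xi\in S_F$ with $\langle\xi,\cdot\rangle\ge\beta$ on $U$.

Suppose that some $\lambda\in B\cap S_F$ has support $F$. Then so does $\xi^\varepsilon:=(1-\varepsilon)\xi+\varepsilon\lambda$, and for small $\varepsilon>0$

$$\inf_CL(\cdot,\xi^\varepsilon)=\inf_U\langle\xi^\varepsilon,\cdot\rangle>\alpha,$$

which is impossible. As $B$ is a convex cone, there is therefore $t\in F$ such that $\lambda_t=0$ for all $\lambda\in B$.

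Every point outside $U$ is separated from $U$ by a member of $B$, so $U$ is invariant under changes of the coordinate $t$. Hence there are $y_n\in C$ with $h_t(y_n)\to-\infty$ and $\sup_nh_s(y_n)<+\infty$ for each $s\in F$. By minimality of $F$, there is $x_0\in C$ with $h_s(x_0)\le\alpha$ for all $s\in F\setminus\{t\}$.

For $s\in F\setminus\{t\}$, let $K_s$ be the convex set on which $\max\{h_s,h_t\}\le\beta$. Let $D_s$ be the set of $y\in X$ such that the segment $[x_0,y]$ meets $K_s$. It equals $X$ if $x_0\in K_s$, and $x_0+\bigcup_{\mu\ge1}\mu(K_s-x_0)$ otherwise, so it is convex.

No $y\in C$ belongs to all the $D_s$. If one did, we could choose $z_s\in[x_0,y]\cap K_s$. The $z_s$ closest to $x_0$ would then satisfy all the inequalities $h_r\le\beta$, $r\in F$, contrary to $v(F)>\beta$.

Lemma 2.1 now gives an index $s$ and a block sequence $(x_n)_{n\geq 1}$ of $(y_n)$ whose convex hull misses $D_s$. Together with $t$ and $x_0$, these form a degenerate pair. $\square$

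**Proposition 3.4.** *If $\delta<\alpha<\beta<\inf(P)$, there is a ladder, a diagonal or a cascade with levels $\alpha,\beta$. If the $h_t$ are affine, the cuts can be chosen among the $h_t$.*

*Proof.* Start with $F_0=\emptyset$. Given a finite set $F_{n-1}$, choose $x_n\in C$ with $h_t(x_n)\le\alpha$ for all $t\in F_{n-1}$. The open sets $\{h_t>\beta\}$ cover the compact set $\operatorname{conv}\{x_1,\dots,x_n\}$. Let $F_n\supset F_{n-1}$ index a finite subcover.

Then (3.1) holds for $T':=\bigcup_nF_n$. The functions $a-\beta$, with $a$ a cut of $T'$, cover $(x_n)$. In the affine case the functions $h_t-\beta$, $t\in T'$, already do so. Apply Theorem 2.4. Alternative (i) gives a ladder after thinning, (ii) gives a diagonal, and (iii) gives a cascade. $\square$

**Theorem 3.5.** *If $\sup(D)<\inf(P)$, then $(P)$ contains a degenerate pair, a ladder, a diagonal or a cascade, with levels in $]\sup(D),\inf(P)[$. Moreover, the following statements are equivalent:*

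*(i) No subproblem of $(P)$ has a duality gap.*

*(ii) $(P)$ contains none of the four configurations, at any levels.*

*Proof.* The first assertion follows from (1.1) and Propositions 3.3 and 3.4. Applied to subproblems, it gives (ii)$\Rightarrow$(i). Lemma 3.2 gives (i)$\Rightarrow$(ii). $\square$

**Remark 3.6.** Statement (i) is stronger than the absence of a gap in $(P)$. In particular, Theorem 3.5 does not subsume [7, Theorem 2.4], whose hypotheses do not pass to all subproblems.

Under additional assumptions the list becomes shorter.

**Corollary 3.7.** *Assume that $\sup(D)<\inf(P)$.*

*(a) If every $h_t$ is finite on $C$, there is a ladder or a diagonal with any prescribed levels in $]\sup(D),\inf(P)[$.*

*(b) If $h$ is bounded above on $C$, there is a ladder with any such levels.*

*(c) If $C$ is finite dimensional, there is a degenerate pair or a ladder.*

*Proof.* (a) In a degenerate pair, $h_t(x_0)=+\infty$. Otherwise both functions would be at most $\beta$ at $(1-\lambda)x_0+\lambda x_n$, for a small fixed $\lambda>0$ and large $n$. So there is no degenerate pair, and $\delta=\sup(D)$.

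A cascade with levels $\alpha_0,\beta$ yields a ladder with levels $\alpha,\beta$, for any $\alpha\in\,]\alpha_0,\beta[$. Indeed, put $z_n:=\frac1nx_1+(1-\frac1n)x_n$. Since $h_t(x_1)$ is finite, $(z_n)$ satisfies (3.1). The cut in (3.3) with $m=1$ and $\varepsilon=1/N$ exceeds $\beta$ at $z_1,\dots,z_N$, so thinning applies. It remains to use Proposition 3.4 with a slightly smaller lower level.

(b) Let $h\le K$ on $C$, and take $\beta_0\in\,]\beta,\inf(P)[$. By (a), we may assume that there is a diagonal with levels $\alpha,\beta_0$. For each $N$, apply (3.2) to an $m\le N$ with the smallest weight. The resulting cut $a_N$ satisfies

$$\sum_{n\le N,\ n\ne m}\big(\beta_0-a_N(x_n)\big)<K-\beta_0.$$

Hence the sets $E_N:=\{n\le N:a_N(x_n)\le\beta\}$ have bounded cardinality. Along a subsequence they converge pointwise to a finite set $E$. Delete the $x_n$ with $n\in E$, and apply thinning.

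(c) The points of a diagonal or a cascade are affinely independent. Otherwise some $x$ would belong to the convex hulls of two subfamilies with disjoint index sets. The proof of Lemma 3.2 provides a cut that exceeds $\beta$ at $x$ but at only one $x_n$, which is impossible. Now apply Theorem 3.5. $\square$

**Proposition 3.8.** *The problems (a), (b), (c) and (d) of Example 1.1 contain, respectively, a degenerate pair, a ladder, a diagonal and a cascade. None of them contains a configuration of another type.*

*Proof.* By Theorem 3.5, it suffices to exclude three types in each case. We use the observations made in the proof of Corollary 3.7, and the fact that the indices of a ladder are distinct.

Problems (a) and (b) are finite dimensional, so they contain no diagonal or cascade. Problem (a) contains no ladder because $T$ is finite. The other three contain no degenerate pair because $h_t\ge0$.

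In (c) and (d), the levels must satisfy $\beta>\alpha\ge0$, and only finitely many $h_t$ are positive at a given point. This excludes ladders. It also excludes cascades in (c), where the functions are finite.

Suppose finally that (d) contains a diagonal. Let $V_m$ be the finite non-empty set of constraints in $T'$ violated by $x_m$. By (3.1), $\min V_m\to\infty$. By (3.2), for each finite $I\ni m$, the point

$$x_I:=\sum_{n\in I}q_nx_n\Big/\sum_{n\in I}q_n$$

violates some $t\in V_m$.

A point $p\in C$ that violates $t$ has $\sigma_t(p)<t^{-2}$. Applying this to $x_k$ shows that $\sigma_t(x_k)\to0$ for each fixed $t$. Applying it to $x_{\{1,k\}}$ and an index in $V_k$ shows that $q_k\to+\infty$.

Fix $m>1$ with $\sigma_t(x_1)=1$ for all $t\in V_m$. Write $p=x_{\{1,m,k\}}=\lambda_1x_1+\lambda_mx_m+\lambda_kx_k$. As $k\to\infty$, we have $\lambda_1\to0$, while $\lambda_m/\lambda_1$ is constant. Let $t\in V_m$ and $\sigma:=\sigma_t(x_k)$. For large $k$ the point $x_k$ satisfies the constraint $t$, so

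$$p_t\le\lambda_m+t\sqrt{\lambda_k\sigma}\le\frac{t\lambda_1}{2\sqrt{\lambda_1+\sigma}}+t\sqrt{\lambda_k\sigma}\le t\sqrt{\lambda_1+\lambda_k\sigma}\le t\sqrt{\sigma_t(p)}.$$

Thus $p$ violates no member of $V_m$, a contradiction. $\square$

## 4 The Affine Case

In a diagonal, the cut attached to $x_m$ may depend on $N$. For affine data one index per point suffices, and the obstructions become ordinary infinite matrices.

**Theorem 4.1.** *Assume that the $h_t$ are continuous real affine functions and that $\sup(D)<\alpha<\beta<\inf(P)$. There are $x_n\in C$ and $t_m\in T$ such that $h_{t_m}(x_n)\le\alpha$ for $n>m$, and the matrix $b_{nm}:=h_{t_m}(x_n)-\beta$ has one of the following properties:*

*(i) $b_{nm}>0$ whenever $n\le m$;*

*(ii) $b_{nm}\le0$ whenever $n\ne m$, and there are $q_n>0$ with $\sum_{n\ne m}q_n|b_{nm}|<q_mb_{mm}$ for all $m$.*

*Conversely, such sequences determine a subproblem with a duality gap.*

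*Proof.* The converse follows from Lemma 3.2. Fix $\alpha_0\in\,]\sup(D),\alpha[$. A ladder gives (i). So, by Proposition 3.4 and the proof of Corollary 3.7(a), we may assume that there is a diagonal with levels $\alpha_0,\beta$ whose cuts are functions $h_{t(m,N)}$, $m\le N$. For $n\ne m$, put

$$r^N_{nm}:=\frac{q_n\big(\beta-h_{t(m,N)}(x_n)\big)}{q_m\big(h_{t(m,N)}(x_m)-\beta\big)}\ge0.$$

Restrict $N$ to a subsequence along which $r^N_{nm}\to r_{nm}$ for all $n\neq m$. By (3.2), $\sum_{n\ne m}r_{nm}\le1$. Set $\rho_{nm}:=r_{nm}+2^{-n}$.

Choose an infinite $I\subset\mathbb N$ such that, as $n\to\infty$ in $I$, each $r^N_{nm}/\rho_{nm}$ has a limit $\kappa(m,N)\in[0,+\infty]$, and each $r_{kn}$ has a limit $r_k$. Then $\sum_kr_k\le1$.

*Case 1: for some $m$, $\kappa(m,N)=+\infty$ for infinitely many $N$.* Keep only these $N$. For $n\in I$ with $n>m$, let $z_n=(1-\lambda_n)x_m+\lambda_nx_n$, where the two coefficients are proportional to $2\rho_{nm}q_m$ and $q_n$. The sign of $h_{t(m,N)}(z_n)-\beta$ is that of $2\rho_{nm}-r^N_{nm}$. For fixed $n$, it is positive for all large $N$.

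Now fix $N$ and put $t=t(m,N)$. We have

$$h_t(z_n)-\beta=(1-\lambda_n)A-\lambda_nB_n,$$

where $A:=h_t(x_m)-\beta>0$ and $B_n:=\beta-h_t(x_n)$. Here $B_n\ge\beta-\alpha_0$ eventually, and $\lambda_nB_n/((1-\lambda_n)A)\to+\infty$.

Along a subsequence with $\lambda_n\to1$, the upper limit of the right-hand side is at most $\alpha_0-\beta$. Along a subsequence with $\lambda_n\to\lambda<1$, it tends to $-\infty$. Hence $h_t(z_n)\le\alpha$ for large $n$, and thinning gives (i).

*Case 2: for each $m$, $\kappa(m,N)<+\infty$ for all large $N$.* For such $N$, $r^N_{nm}\to0$ as $n\to\infty$ in $I$. We choose $n_1<n_2<\cdots$ in $I$, and $N_j\geq n_j$, inductively. Take $n_j$ so large that $r_{n_j}<2^{-j}$ and, for all $i<j$,

$$r_{n_in_j}<2^{-i},\qquad r^{N_i}_{n_jn_i}<2^{-j},\qquad h_{t(n_i,N_i)}(x_{n_j})\le\alpha.$$

Then take $N_j$ so large that $\kappa(n_j,N_j)<+\infty$ and $r^{N_j}_{n_in_j}<2^{-i}$ for all $i<j$. We obtain $\sum_{i\ne j}r^{N_j}_{n_in_j}<1$ for each $j$. The points $x_{n_j}$, indices $t(n_j,N_j)$ and weights $q_{n_j}$ satisfy (ii). $\square$

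## 5 Games with Unbounded Losses

Let $\ell:Z\times T\to[0,+\infty]$ be a loss function, extended to $S_Z\times S_T$ by taking expectations. The game *has a value* if

$$\sup_{\xi\in S_T}\inf_{z\in Z}\ell(z,\xi)=\inf_{p\in S_Z}\sup_{t\in T}\ell(p,t).$$

The two sides, its lower and upper values, are $\sup(D)$ and $\inf(P)$ for $C=S_Z$ and $h_t=\ell(\cdot,t)$. We give the span of $S_Z$ its finest locally convex topology.

A *subgame* is a restriction of $\ell$ to a non-empty product $Z'\times T'$. A *pure ladder* consists of sequences $(z_n)\subset Z$ and $(t_m)\subset T$ such that, for some real $\alpha<\beta$,

$$\ell(z_n,t_m)\ge\beta\ \text{ if }n\le m,\qquad\ell(z_n,t_m)\le\alpha\ \text{ if }n>m.$$

Put $Z_M:=\{z\in Z:\sup_t\ell(z,t)\le M\}$. For bounded losses the next lemma is the classical result recalled in the Introduction. We include the argument for that case too.

**Lemma 5.1.** *If the game has no value and no pure ladder, there is $\Lambda<+\infty$ with the following property. For each $M$ and each finite $F\subset T$, some $p\in S_{Z\setminus Z_M}$ satisfies $\ell(p,t)\le\Lambda$ for all $t\in F$.*

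*Proof.* Choose $\gamma$ above the lower value, and $\varepsilon\in\,]0,1[$, such that $\gamma/(1-\varepsilon)$ is below the upper value. Since $\ell\ge0$, there is no degenerate pair. By Proposition 3.3, the set

$$A_F:=\{p\in S_Z:\ell(p,t)\le\gamma\text{ for all }t\in F\}$$

is non-empty for each finite $F$.

Suppose that for each $M$ there is a finite $F_M$ such that $p(Z\setminus Z_M)>\varepsilon$ for all $p\in A_{F_M}$. Conditioning a member of $A_{F\cup F_M}$ on $Z\setminus Z_M$ proves the assertion, with $\Lambda=\gamma/\varepsilon$.

Otherwise there is $M$ such that every $A_F$ contains a $p$ with $p(Z_M)\ge1-\varepsilon$. Conditioning on $Z_M$ shows that the bounded subgame on $Z_M\times T$ has lower value at most $\gamma/(1-\varepsilon)$, so it has no value. Corollary 3.7(b) gives a ladder $(p^n),(t_m)$ in this subgame, with levels $\alpha<\beta$.

Pass to a subsequence of $(t_m)$ such that $c(z):=\lim_m\ell(z,t_m)$ exists on the countable union of the supports of the $p^n$. Map this union into $[0,M]^{\mathbb N\cup\{0\}}$ by

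$$z\mapsto\big(c(z),\ell(z,t_1),\ell(z,t_2),\dots\big),$$

and let $E$ be the closure of the image. A weak\* cluster point $\mu$ of the images of the $p^n$ is a probability measure on $E$ with $\int u_0\,d\mu\ge\beta$ and $\int u_m\,d\mu\le\alpha$ for $m\ge1$. By Fatou's lemma, there are $u\in E$ and real numbers $\alpha',\beta'$ with

$$\liminf_mu_m<\alpha'<\beta'<u_0.$$

Keep only the $t_m$ with $u_m<\alpha'$. Choose $z_n$ whose images tend to $u$ and such that $c(z_n)>\beta'$. For fixed $m$ we eventually have $\ell(z_n,t_m)<\alpha'$, and for fixed $n$ we eventually have $\ell(z_n,t_m)>\beta'$. Thinning gives a pure ladder, a contradiction. $\square$

**Theorem 5.2.** *For $\ell:Z\times T\to[0,+\infty]$, the following statements are equivalent:*

*(i) Every subgame has a value.*

*(ii) There is no pure ladder, and there are no sequences $(z_n)\subset Z$ and $(t_n)\subset T$ such that*

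$$\sum_n\frac1{\ell(z_n,t_n)}<+\infty,\qquad\sup_m\ \limsup_{k\to\infty}\ 2^{-k}\!\!\sum_{2^k\le n<2^{k+1}}\!\!\ell(z_n,t_m)<+\infty. \tag{5.1}$$

*Proof.* (i)$\Rightarrow$(ii). A pure ladder is a subgame without a value. Given (5.1), consider the subgame with rows $z_n$, $n\ge N$, and columns $t_m$, $m\in\mathbb N$. Its lower value is at most the supremum in (5.1). If a mixture $(p_n)$ of these rows loses at most $c<+\infty$ against each column, then $p_n\le c/\ell(z_n,t_n)$. So the upper value is at least $\big(\sum_{n\ge N}1/\ell(z_n,t_n)\big)^{-1}$, which exceeds the lower value for large $N$.

(ii)$\Rightarrow$(i). Suppose that a subgame has no value, and apply Lemma 5.1 to it. We construct sequences satisfying (5.1), one dyadic block at a time.

For the block $2^k\le n<2^{k+1}$, take the mixture $p$ corresponding to $M=4^k$ and $F=\{t_1,\dots,t_k\}$. By Carathéodory's theorem, we may assume that its support has at most $k+1$ points. List each $z$ exactly $\lfloor2^kp_z\rfloor$ times. Fill the remaining places, at most $k+1$ in number, with a row of largest weight. The losses of that row on $F$ are at most $(k+1)\Lambda$.

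For $m\le k$, the block average in (5.1) is then at most $\Lambda+2^{-k}(k+1)^2\Lambda$. Finally, choose $t_n$ with $\ell(z_n,t_n)>4^k$ for each $n$ in the block. Both conditions in (5.1) follow. $\square$

The sequences in (5.1) can be excluded by a numerical test. For an integer $K\ge1$, let $\nu(K)$ be the supremum of the integers $n\geq 0$ such that, for every $M$, there are pairs $(z_i,t_i)$, $i\le n$, with

$$\ell(z_i,t_i)\ge M\ \text{ for all }i,\qquad\ell(z_i,t_j)<K\ \text{ whenever }j<i. \tag{5.2}$$

We set $1/0=+\infty$ and $1/(+\infty)=0$. The proof below applies Turán's theorem as in the potential estimates of [5].

**Theorem 5.3.** *If $\ell:Z\times T\to[0,+\infty]$ has no pure ladder and $\sum_K1/\nu(K)=+\infty$, then every subgame has a value.*

*Proof.* Otherwise Lemma 5.1 applies to some subgame, and in particular $\nu(K)\geq1$ for all $K$. Fix $J\in\mathbb N$. Choose $M$ so large that (5.2) forces $n\le\nu(K)$ for every $K\le J$. To each row $z$ of the subgame whose supremum there exceeds $M$, assign a column $\tau(z)$ with $\ell(z,\tau(z))>M$.

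By the lemma, we can successively choose mixtures $p^1,\dots,p^n$ of such rows so that $\ell(p^i,\tau(z))\le\Lambda$ whenever $z\in\operatorname{supp}p^j$ and $j<i$. Draw independent $z_i$ with laws $p^i$. For $j<i$, the expectation of $\ell(z_i,\tau(z_j))$ is at most $\Lambda$.

For $K\le J$, join $j<i$ when $\ell(z_i,\tau(z_j))\ge K$. This graph has independence number at most $\nu(K)$. By Turán's theorem, it has at least $\frac n2\big(\frac n{\nu(K)}-1\big)$ edges. Summing over $K$ and taking expectations gives

$$\sum_{K\le J}\Big(\frac n{\nu(K)}-1\Big)\le(n-1)\Lambda.$$

Letting $n\to\infty$ and then $J\to\infty$, we get $\sum_K1/\nu(K)\le\Lambda$, a contradiction. $\square$

The last example shows that the growth allowed for $\nu$ is optimal. It also shows that the averages in (5.1) cannot be replaced by a uniform bound.

**Example 5.4.** Let $(N_K)$ be any nondecreasing sequence of positive integers with $\sum_K1/N_K<+\infty$, and put $d_K:=\lfloor\log_2N_K\rfloor$. Take $Z=T=\{0,1\}^{\mathbb N}$. Let $\ell(z,t)$ be the number of integers $K$ for which $z$ and $t$ agree in their first $d_K$ digits.

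The upper value is $+\infty$, since $\ell(z,z)=+\infty$. Averaging over $z$ with the uniform product measure shows that the lower value is at most $\sum_K2^{-d_K}<+\infty$. So the game has no value.

Since $d_K\to\infty$, the loss is continuous from the compact metrizable space $Z\times T$ to $[0,+\infty]$. Passing to convergent subsequences shows that there is no pure ladder. It also shows that there are no sequences with $\ell(z_n,t_n)\to+\infty$ and $\sup_{m<n}\ell(z_n,t_m)<+\infty$.

Finally, if (5.2) holds with $M\ge K$, then $z_i$ and $t_i$ share their first $d_K$ digits, and these initial words are different for different $i$. Hence $\nu(K)\le2^{d_K}\le N_K$.
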